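# On the Cost of Guaranteed Nonnegativity in Probabilistic Generating Circuits

Claude

*Autonomous unpublished manuscript*

## Abstract

Negative weights make probabilistic generating circuits (PGCs) succinct, but they also make it NP-hard to tell whether a circuit encodes a distribution. The usual response is to learn within a class whose members are guaranteed to be valid, such as sums of squares. Could some such class approximate every valid circuit at a polynomial cost in size? We show that no class of structured-decomposable circuits can, unless the polynomial hierarchy collapses. This holds for every efficiently checkable certificate of nonnegativity, and even if the total variation error may tend to one. It extends to unstructured classes that need no cancellation between different decompositions of the variables, and to matrix product density operators. The proof rests on a gap theorem: it is NP-hard to distinguish a valid circuit from one that is almost maximally far from every valid circuit of this kind with $2^{n^\delta}$ nodes.

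## 1 INTRODUCTION

A probabilistic model intended for learning should be expressive, should support exact inference, and should remain a probability distribution while its parameters are fitted. *Probabilistic generating circuits* (PGCs) [Zhang et al., 2021] achieve the first two goals by representing a generating polynomial with a circuit that may subtract. Harviainen et al. [2023] showed that the third goal is problematic. It is NP-hard to recognize whether a PGC is *feasible*, that is, has no negative coefficient. They proposed to learn compositions of small subcircuits, each of which can be checked exhaustively.

Other ways to guarantee feasibility include sums of squares [Loconte et al., 2025], combinations of squaring and mixing [Wang and Van den Broeck, 2025], and circuits over positive semidefinite matrices [Zuidberg Dos Martires, 2025]. A growing map of separations relates these classes [Gonçalves and Zuidberg Dos Mártires, 2026]. We ask whether this search can end: *is there a class with efficiently checkable feasibility that is as expressive as the feasible circuits themselves?*

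For exact representation, a negative answer follows from the known hardness. One could prove a circuit feasible by presenting an equivalent member of the class and running an identity test. Kliesch et al. [2014] drew a similar conclusion about exact purification of tensor networks. Learning, however, only requires approximation, and then this argument fails. A hard instance may hide an exponentially small negative mass, so being close to a valid model says nothing obvious about its feasibility.

Other lower bounds concern particular forms of certificate, such as positive semidefinite factorizations [De las Cuevas et al., 2013, Lee et al., 2015]. Known NP-hardness results for approximate modeling use targets that are themselves intractable [Leland and Choi, 2025, Li et al., 2026]. Neither kind of result excludes a better parameterization of the distributions that are already tractable.

Our first contribution is a gap version of the hardness theorem of Harviainen et al. (Theorem 9). We map a formula to a PGC on $n$ variables that is feasible if the formula is unsatisfiable. Otherwise, the PGC is at distance $1-2^{-n^\delta}$ or more from all *treewise feasible* circuits with up to $2^{n^\delta}$ nodes. These include every feasible structured-decomposable circuit, every monotone decomposable circuit, and all the guaranteed classes mentioned above.

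Our second and main contribution answers the question for such circuits (Theorem 10). Unless the polynomial hierarchy collapses, no class of them with membership in NP approximates all feasible structured PGCs at polynomial cost. The theorem makes no assumption about the certificate, which could be a matrix factorization or an arbitrary short mathematical proof.

The construction lets the variables drive a collection of phases, much as in the probability clock of Jaeger [2000]. A small circuit can track any product of three phases exactly. We show that on typical inputs, no treewise feasible circuit of moderate size retains more than an exponentially small correlation with a product of four or more. An approximator thus cannot use higher-order terms to remove hidden negative values, and so its existence proves that there are none.

The results are asymptotic, and we do not optimize the exponents. They leave open the case of approximators that contain large determinants or rely on cancellation between different decompositions.

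## 2 PRELIMINARIES

This section defines the circuits that we consider and lists the results that we use.

### 2.1 REPRESENTATION

We identify a multilinear polynomial $\sum_{x\in\{0,1\}^n} f(x)\,z_1^{x_1}\cdots z_n^{x_n}$ with its coefficient function $f$. A PGC that computes it is *feasible* if $f\ge0$ and *normalized* if $\sum_x f(x)=1$. The *distance* between two functions is $d(f,g):=\frac12\|f-g\|_1$. For distributions, $1-d(f,g)$ equals the *overlap* $\sum_x\min\{f(x),g(x)\}$.

By a *circuit* we mean a decomposable PGC with three types of nodes:

- a leaf $a+bz_i$, whose scope is $\{i\}$;
- a real-weighted sum of one or more nodes with the same scope;
- a product of two nodes with disjoint scopes, whose scope is their union.

Every decomposable PGC takes this form, with polynomial growth, after multiplication by suitable factors $1+0z_i$.

A *parse tree* starts at the output and follows one child of each sum and both children of each product. Its value is the product of its weights and leaves. The scopes that it visits, called *clusters*, form a binary tree over the variables, called its *vtree*. Writing $g_T$ for the total value of the parse trees with vtree $T$, the circuit computes $g=\sum_T g_T$.

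**Definition 1.** A circuit is *structured* if all its parse trees have the same vtree. It is *treewise feasible* if $g_T\ge0$ for every vtree $T$.

Within one vtree, arbitrary cancellation is allowed. In particular, a structured circuit is treewise feasible exactly when it is feasible. An unstructured circuit may use exponentially many vtrees.

### 2.2 COMPOSITION

Zhang et al. [2021] compose PGCs by nonnegative sums, by products on disjoint scopes, and by *hierarchical composition* $g(f_1,\dots,f_\ell)$, where the $f_k$ have disjoint scopes.

**Lemma 1.** *The three compositions preserve treewise feasibility and add $O(n)$ nodes per operand. Fixing a variable, summing out a variable, and scaling by a positive constant preserve it without adding nodes.*

*Proof.* Products are immediate. So are sums, after the scopes are padded with factors $1+0z_i$.

For a hierarchical composition, let $f_{k,1}:=f_k$, and let $f_{k,0}$ be the product of the factors $1+0z_i$ over the scope of $f_k$. Replace each leaf $a+bz_k$ of $g$ by $af_{k,0}+bf_{k,1}$. A vtree of the result consists of a vtree $T_0$ of $g$ and a vtree $T_k$ on the scope of each $f_k$. It contributes $\sum_y g_{T_0}(y)\prod_k (f_{k,y_k})_{T_k}\ge0$.

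To fix or sum out variable $i$, evaluate the nodes with scope $\{i\}$ to constants and use these as weights. The contribution of a new vtree is a sum of old contributions with the variable fixed or summed out. To scale a circuit, scale all leaves of one variable. □

Monotone circuits are clearly treewise feasible. By Lemma 1, so are sums of squares of structured circuits, even on different vtrees. A feasible PGC on $k$ variables has a monotone circuit of size $O(k2^k)$, so the compound PGCs of Harviainen et al. [2023] are covered as well. Decomposable circuits over positive semidefinite matrices, written entrywise, are also covered, since each of their matrix-valued parse trees is positive semidefinite.

### 2.3 TOOLS

We use four known results.

**Linear equations** [Håstad, 2001]. For each $\epsilon>0$, a CNF formula can be mapped in polynomial time to a system of linear equations modulo 2, each in three distinct variables, with the following property. If the formula is satisfiable, some assignment satisfies at least a fraction $1-\epsilon$ of the equations. Otherwise, none satisfies more than a fraction $\frac12+\epsilon$.

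**Small bias** [Alon et al., 1992]. In time polynomial in $k$ and $1/\epsilon$, one can construct a $k\times N$ binary matrix, with $N$ a power of 4, that is *$\epsilon$-biased*. This means that the average of each nontrivial character of $\mathbb F_2^k$ over the columns has absolute value at most $\epsilon$.

**Markov's inequality.** A complex polynomial $Q$ of degree at most $D$ satisfies $\max|Q'|\le (D^2/a)\max|Q|$ on $[-a,a]$.

**Auerbach's lemma.** A finite-dimensional normed space has a basis of unit vectors in which every unit vector has coefficients of absolute value at most 1.

## 3 A GAP THEOREM FOR FEASIBILITY

We first describe the reduction, in which the variables are grouped into blocks. We then find a function of one block that small circuits cannot correlate with, and accumulate its effect over many blocks.

### 3.1 CONSTRUCTION

Given a formula $\varphi$, apply Håstad's reduction with $\epsilon=1/32$. Write each equation as a signed cubic monomial that equals 1 on the satisfying points of the $\pm1$ cube. Let $q_0$ be the average of these monomials and $r$ its number of variables. By adding unused variables, we may assume that $r$ is even, at least $|\varphi|$, and larger than a suitable constant. All implied constants below are absolute.

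Put $M:=r^2$. Let $q(\xi_1,\dots,\xi_M)$ be the average of $r$ copies of $q_0$ on disjoint variables, and let $F:=1-16q$. The absolute values of the coefficients of $F$ sum to at most 17. Since $q$ is multilinear and homogeneous of degree three,

$$
\begin{aligned}
\varphi\text{ unsatisfiable}&\ \Longrightarrow\ F\ge0\text{ on }[-1,1]^M,\\
\varphi\text{ satisfiable}&\ \Longrightarrow\ F(y/2)\le-\tfrac12\text{ for some }y\in\{\pm1\}^M.
\end{aligned}\tag{1}
$$

Set
$$m:=M^{22},\qquad h:=M^{80},\qquad D:=12M .$$
A *type* is a vector in $\{0,\pm1\}^M$ with exactly four nonzero entries. We create $h$ *blocks* of each type, $B:=16\binom M4h$ in total, and denote the type of block $t$ by $c_t$. Let $\beta:=1/(48B)$, and let $H$ be a $(\beta/2)$-biased $3m\times N$ matrix. Each block consists of $N$ binary variables, and $N$ is polynomial in $M$.

For a value $v\in\mathbb F_2^N$ of a block, cut $Hv$ into triples $w_1,\dots,w_m$ and define the integer
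$$j(v):=\frac12\sum_{k=1}^m\zeta(w_k),\qquad \zeta(a,b,c):=(-1)^{ab+c}.$$
The function $\zeta$ is a combination of four nontrivial characters with coefficients $\pm\frac12$. As $H$ has full row rank, a uniform $v$ makes the signs $\zeta(w_k)$ independent and uniform. Let $\nu$ be the resulting centered binomial distribution of $j$. We have $\nu(j)=\Theta(m^{-1/2})$ for integers $|j|\le\sqrt m$.

Given an assignment $x$ to all blocks, write $j_t$ for the value of $j$ on block $t$. The *base distribution* is
$$p(x):=\prod_{t=1}^B\frac{(1+j_t^2)^3}{2^NZ},\qquad Z:=\mathbb E_\nu(1+j^2)^3=O(m^3).$$
Under $p$, the blocks are independent, and each has density at most $m^6$ relative to the uniform distribution. With $A:=\{0,1,\dots,15\}$,
$$\Pr\nolimits_p(j_t=a)=\Omega(m^{-7/2})=\Omega(M^3/h)\quad\text{for all }a\in A.\tag2$$

Finally, define the *phases* $\omega_1,\dots,\omega_M$ and their real parts by
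$$\chi(j):=\frac{1+\mathrm ij}{1-\mathrm ij},\qquad \omega_i(x):=\prod_{t=1}^B\chi(j_t)^{c_{t,i}},\qquad \xi_i(x):=\operatorname{Re}\omega_i(x).$$
For $s\in\mathbb Z^M$, we have $\omega^s:=\prod_i\omega_i^{s_i}=\prod_t\chi(j_t)^{\langle s,c_t\rangle}$. For $S\subseteq\{1,\dots,M\}$, the monomial $\xi^S:=\prod_{i\in S}\xi_i$ is the average of $\omega^s$ over the vectors $s\in\{0,\pm1\}^M$ with support $S$.

Under $p$, the phases behave like independent uniform points on the unit circle:

**Lemma 2.** *Up to an additive error of $e^{-\Omega(M^3)}$, the expectation $\mathbb E_p[\xi^S\xi^{S'}]$ is $2^{-|S|}$ if $S=S'$ and $0$ otherwise.*

*Proof.* The product is an average of terms $\omega^s$ with all $|s_i|\le2$, and the claimed value is the fraction of terms with $s=0$. For $s\ne0$, choose a type $c$ with $k:=\langle s,c\rangle\in\{1,\dots,8\}$. We have $\chi(0)^k=1$. On the other hand, $\chi(2)^k\ne1$, since $\chi(2)=(-3+4\mathrm i)/5$ is not a root of unity. By Eq. (2), each block of type $c$ satisfies $|\mathbb E_p\chi(j_t)^k|\le1-\Omega(M^3/h)$. There are $h$ such blocks, and every other block contributes a factor of modulus at most 1. □

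In particular, $\mu:=\mathbb E_pF(\xi)=1\pm e^{-\Omega(M^3)}$. Let $F_+:=\max\{F,0\}$ and $\mu_+:=\mathbb E_pF_+(\xi)\ge\mu$. Our signed function and its clipped version are
$$f:=p\,F(\xi)/\mu,\qquad P:=p\,F_+(\xi)/\mu_+ .$$
Note that $P$ is a distribution, that $P\le18p$, and that $P\le f$ on the support of $P$. If $\varphi$ is unsatisfiable, then $f=P$.

**Lemma 3.** *A structured circuit for $f$ with rational weights can be constructed in polynomial time. Moreover, $\|f-P\|_1\le e^{-\Omega(r)}$.*

*Proof.* The function $pF(\xi)$ is a combination of polynomially many functions $p\,\omega^s$, where $s\in\{0,\pm1\}^M$ has at most three nonzero entries. For such an $s$, every $e_t:=\langle s,c_t\rangle$ lies between $-3$ and $3$, and
$$p\,\omega^s=\prod_t\frac{(1+\mathrm ij_t)^{3+e_t}(1-\mathrm ij_t)^{3-e_t}}{2^NZ}.$$
Each factor is a polynomial of degree six in $j_t$, and hence a combination of at most $(4m+1)^6$ parities of block $t$. The generating polynomial of a parity is a product of leaves $1\pm z_i$. Multiplying variables and blocks in a fixed order gives a structured circuit. Keeping real and imaginary parts in separate nodes makes the weights rational. Evaluation at $z=(1,\dots,1)$ yields $\mu$.

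For the second claim, consider the product of $1+q_0/32$ over the $r$ copies of $q_0$. It is nonnegative on $[-1,1]^M$ and multilinear, with constant term 1 and absolute coefficient sum at most $2^r$. By Lemma 2, its expectation under $p$ is at most 2. Since $1+u\ge e^{u-u^2}$ for $|u|\le\frac12$, the product is at least $e^{r/1024}$ whenever $q>1/16$. Thus $\Pr_p(F<0)\le2e^{-r/1024}$. The claim follows from $\|f-P\|_1\le2(\mu_+-\mu)/\mu$ and $|F|\le17$. □

### 3.2 A SINGLE BLOCK

The factor $(1+j^2)^3$ clears the denominator of $\chi^3$ but not that of $\chi^4$. We next turn this difference into a bound. On the set $A$, the function $\chi^4$ splits into a strictly smaller part and a part that low-degree polynomials cannot detect.

**Lemma 4.** *There are an absolute constant $\rho\in[\frac12,1)$, a number $\varepsilon=O(M^{-81})$, and complex functions $\psi,\Lambda$ on the support of $\nu$ such that*
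$$\chi^4\,1_A=\psi+\Lambda,\qquad|\psi|\le\rho\,1_A+\varepsilon,$$
*and $\mathbb E_\nu[\Lambda Q]=0$ for every polynomial $Q$ of degree at most $D$.*

*Proof.* Consider the functional $Q\mapsto\sum_{j\in A}\chi(j)^4Q(j)$ on complex polynomials of degree at most 7, normed by $\sum_{j\in A}|Q(j)|$. We claim that its norm $\rho_0$ is less than 1.

Otherwise, by compactness, some $Q\neq0$ makes $\chi^4Q$ real on $A$. Since $\chi(j)^4=(1+\mathrm ij)^8/(1+j^2)^4$, the polynomial $(1+\mathrm ij)^8Q(j)$ is then real at 16 real points. Its degree is at most 15, so its coefficients are real. But then both $\mathrm i$ and $-\mathrm i$ are roots of multiplicity at least 8, which is impossible.

By the Hahn–Banach theorem, there is a function $\psi_0$ on $A$ with $|\psi_0|\le\rho_0$ such that $\lambda:=\chi^4-\psi_0$ satisfies $\sum_{j\in A}\lambda(j)Q(j)=0$ whenever $\deg Q\le7$. Neither function depends on $M$.

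Now let $\deg Q\le D$, and let $Q^*$ be the maximum of $|Q|$ on $[-\sqrt m,\sqrt m]$. By Markov's inequality, $|Q|\ge Q^*/2$ on a subinterval of length $\sqrt m/(2D^2)$. This subinterval has $\nu$-probability $\Omega(D^{-2})$, so $Q^*=O(D^2)\,\mathbb E_\nu|Q|$. Eight applications of the same inequality bound the eighth derivative by $(D^2/\sqrt m)^8Q^*$. Since $\lambda$ annihilates the Taylor polynomial of degree 7,
$$\Big|\nu(0)\sum_{j\in A}\lambda(j)Q(j)\Big|\le\varepsilon\,\mathbb E_\nu|Q|,\qquad\varepsilon=O(D^{18}m^{-9/2})=O(M^{-81}).$$

Let $\lambda_1(j):=\lambda(j)\nu(0)/\nu(j)$ on $A$ and $\lambda_1:=0$ elsewhere. The left-hand side above is $|\mathbb E_\nu[\lambda_1Q]|$. The Hahn–Banach theorem in $L^1(\nu)$ therefore gives a function $\lambda_2$ with $|\lambda_2|\le\varepsilon$ such that $\Lambda:=\lambda_1-\lambda_2$ is orthogonal to all these $Q$.

Put $\psi:=\chi^41_A-\Lambda$. As $\nu(0)/\nu(j)\to1$ for $j\in A$, the bound on $\psi$ holds with $\rho:=(1+\rho_0)/2$. □

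Note that $|\Lambda|\le3$. Orthogonality to polynomials now yields a small spectral norm, as in the pattern matrix method [Sherstov, 2011]. The matrix $H$ makes the bound hold for any two large sets of variables.

**Lemma 5.** *Let $U$ and $V$ be disjoint sets of at least $\beta N$ variables of a block, and fix its other variables. The matrix $W$ of the values $\Lambda(j)$, with rows indexed by $\{0,1\}^U$ and columns by $\{0,1\}^V$, has spectral norm*
$$\|W\|\le(6/\beta)\,2^{-D}\,2^{(|U|+|V|)/2}.$$

*Proof.* View $\Lambda(j)$ as a symmetric function of the $m$ signs $\zeta(w_k)$. The symmetrization of a product of at most $D$ signs is a polynomial in $j$ of degree at most $D$. Hence the Fourier expansion in these signs only contains products over sets $S$ with $|S|>D$, each with a coefficient of modulus at most 3.

Such a product expands into characters of $\mathbb F_2^{3m}$ that are nontrivial on exactly the triples in $S$, with coefficients $\pm2^{-|S|}$. Thus, as a function $\tilde\Lambda$ on $\mathbb F_2^{3m}$, our function has all Fourier coefficients bounded by $3\cdot2^{-D}$. For any shift $w$, the matrix $(\tilde\Lambda(u+v+w))_{u,v}$ consequently has norm at most $3\cdot2^{3m-D}$.

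The indicator of a subspace of codimension $k$ is an average of $2^k$ characters. Such a subspace therefore contains at most a fraction $2^{-k}+\beta/2$ of the columns of $H$. It follows that the columns indexed by $U$ span a space $L_U$ with at least $(\beta/2)2^{3m}$ elements, and likewise for $V$.

We obtain $W$ by restricting the above matrix to $L_U\times L_V$, and then repeating each row $2^{|U|}/|L_U|$ times and each column $2^{|V|}/|L_V|$ times. Restriction does not increase the norm, and repetition multiplies it by the square roots of these two numbers. □

### 3.3 CORRELATION WITH SMALL CIRCUITS

To apply Lemma 5, we need a low-rank cut through each block. The following decomposition uses the gate quotients of Valiant et al. [1983]. It may have very many terms, but they are all built from one short list of functions. Put $R:=2^{2M+1}$.

**Lemma 6.** *Let $g$ be a treewise feasible circuit with at most $2^M$ nodes on the $BN$ variables. There are spaces $\mathcal V_X$ of functions on $\{0,1\}^X$, indexed by sets $X$ of variables, with $\sum_X\dim\mathcal V_X\le R$, and a decomposition $g=\sum_\kappa g_\kappa$ with the following properties. Each $g_\kappa$ is nonnegative and lies in $\bigotimes_X\mathcal V_X$, where $X$ ranges over a partition of the variables, depending on $\kappa$, into at most $24B$ regions of size at most $N/4$.*

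*Proof.* For a node $u$ and a product node $v$, let $[u:v]$ be the total value of the partial parse trees that start at $u$, reach $v$, and leave only $v$ unexpanded. This is a function of the variables that are in the scope of $u$ but not of $v$. Let $\mathcal V_X$ be spanned by the nodes and the quotients $[u:v]$ whose variable set is $X$. There are at most $R$ such functions altogether.

Let $w:=N/4$, and consider a vtree. Call a cluster *large* if it has more than $w$ variables and *small* otherwise. A large cluster $S$ is *quiet* if it has exactly one large child $S'$ and $\lfloor|S'|/w\rfloor=\lfloor|S|/w\rfloor$. The other large clusters are *marked*.

To count the marked clusters, assign to each large $S$ the number $\lfloor|S|/w\rfloor$ minus the corresponding values of its large children. These numbers are nonnegative and sum to $4B$. They are positive for marked clusters with at most one large child. There are fewer large clusters with two large children than with none, so at most $8B$ clusters are marked.

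For a marked $S$, let $\hat S$ be the top of the maximal chain of quiet clusters directly above it, or $S$ itself if this chain is empty. Then $|\hat S\setminus S|<w$. The regions are the nonempty sets $\hat S\setminus S$ and the small children of the marked clusters. They partition the variables, and there are at most $24B$ of them.

The *skeleton* $\kappa$ of the vtree lists the marked clusters together with their children. It determines the regions, since each $\hat S$ is the root or a large child of a marked cluster. Let $g_\kappa\ge0$ be the sum of $g_T$ over the vtrees with skeleton $\kappa$.

Any vtree that contains the splits listed in $\kappa$ has skeleton $\kappa$. Indeed, each of its other large clusters lies between some $S$ and $\hat S$, and is therefore quiet. We can thus choose a parse tree with skeleton $\kappa$ in two steps. First, pick a product node with the prescribed split for each marked cluster. Then, independently, pick a parse tree for each small child, and a partial parse tree from the output or from each large child to the next chosen node.

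Summing over the second step gives a scalar times a product of one node or quotient per region. Hence $g_\kappa\in\bigotimes_X\mathcal V_X$. □

Low rank alone does not imply small correlation, as a point mass shows. We must also discard the points where the terms can concentrate. We identify them by their *sensitivity* [Langberg and Schulman, 2010]. Write $x_t$ for the value of block $t$ and $x_{-t}$ for the values of the other blocks.

**Lemma 7.** *Let $g$ be as in Lemma 6 and normalized. There are a set $E$ with $p(E)\le2^{-M}$ and a function $0\le g'\le g$, equal to $g$ outside $E$, such that for every block $t$,*
$$\sum_{x_{-t}}\Big|\sum_{x_t}g'(x)\Lambda(j_t)\Big|\le(12/\beta)\,2^{-3M}.$$

*Proof.* Suppose that a set $X$ meets block $t$ in $U\ne\emptyset$. With the convention $0/0=0$, define
$$\sigma_{X,t}(x):=\sup_{v\in\mathcal V_X}\frac{|v(x_X)|}{\sum_{a\in\{0,1\}^U}|v(a,x_{X\setminus U})|}.$$
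Fix $x_{X\setminus U}$ and take an Auerbach basis $v_1,v_2,\dots$ of the restricted space under the $\ell_1$ norm. Then $\sigma_{X,t}\le\sum_k|v_k|$, so the sum of $\sigma_{X,t}$ over $x_U$ is at most $\dim\mathcal V_X$.

Let $K:=2^{4M}$. Call $x$ an *$(X,t)$-spike* if $\sigma_{X,t}(x)>K2^{-|U|}$, a condition that depends only on $x_X$. Given all other variables, at most a fraction $\dim\mathcal V_X/K$ of the values of $x_U$ give a spike. The set $E$ of points that are spikes for some pair $(X,t)$ therefore satisfies
$$p(E)\le Bm^6R/K\le2^{-M}.$$

Fix $\kappa$, and join a block to a region if they share at least $\beta N$ variables. The regions not joined to a block cover at most $24B\beta N=N/2$ of its variables. As regions have size at most $N/4$, any $k$ blocks have at least $2k$ neighbors. By Hall's theorem, we can give each block $t$ two neighboring regions $X_t$ and $Y_t$, using no region twice.

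Let $g'_\kappa$ be $g_\kappa$ set to zero on all $(X_t,t)$-spikes and $(Y_t,t)$-spikes, for all $t$. Then $g':=\sum_\kappa g'_\kappa$ lies between $0$ and $g$ and equals $g$ outside $E$.

Now fix $\kappa$ and $t$. Let $U$ and $V$ be the intersections of block $t$ with $X_t$ and $Y_t$, and fix all variables outside $U\cup V$. Then $g_\kappa$ becomes a nonnegative matrix $G$ of rank at most $R$. Write $\|G\|_1$ for the sum of its entries.

The spike conditions of the other blocks are now constant, because their regions avoid $U\cup V$. The two conditions of block $t$ only zero out rows and columns. So the matrix $G'$ of $g'_\kappa$ also has rank at most $R$. Applying the definition of sensitivity first to a column of $G$ and then to its rows gives
$$G'(a,b)\le K^2\,2^{-|U|-|V|}\,\|G\|_1.$$
The trace norm of $G'$ is at most $\sqrt R$ times its Frobenius norm. By Lemma 5,
$$\Big|\sum_{a,b}G'(a,b)W(a,b)\Big|\le\sqrt R\,K^2(6/\beta)2^{-D}\|G\|_1\le(12/\beta)2^{-3M}\|G\|_1.$$
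Sum over the fixed variables and over $\kappa$. The numbers $\|G\|_1$ add up to 1, since all $g_\kappa$ are nonnegative. □

### 3.4 MANY BLOCKS

Let $\Gamma$ be the set of assignments in which, for every type, at least $M^2$ blocks of that type have $j_t\in A$. By Eq. (2) and the Chernoff bound, $p(\Gamma)\ge1-e^{-\Omega(M^3)}$. We show that for a suitable type, each of these blocks reduces the correlation with a long product of phases by a factor of $\rho$.

**Lemma 8.** *The function $g'$ of Lemma 7 satisfies $\big|\sum_{x\in\Gamma}g'(x)\,\xi^S\big|\le2^{-2M}$ whenever $|S|\ge4$.*

*Proof.* It suffices to prove the bound for $\omega^s$, where $s\in\{0,\pm1\}^M$ has support $S$. Keeping four nonzero entries of $s$ gives a type $c$ with $\langle s,c\rangle=4$. Let $I$ be the set of the $h$ blocks of this type. For $t\in I$, put
$$a_t:=\chi(j_t)^4\,1_A(j_t),\qquad b_t:=\chi(j_t)^4-a_t,\qquad\psi_t:=\psi(j_t).$$
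Define
$$\Phi(\alpha):=\sum_{\substack{J\subseteq I\\|J|\ge M^2}}\ \prod_{t\in J}\alpha_t\prod_{t\in I\setminus J}b_t .$$
Then $1_\Gamma\,\omega^s=\theta\,\Phi(a)$, where $|\theta|\le1$ and $\theta$ depends only on the blocks outside $I$.

Replace the arguments $a_t$ by $\psi_t$ one at a time. The step for block $t$ changes $\theta\Phi$ by $\Lambda(j_t)$ times a function of $x_{-t}$. That function is bounded by $(1+\varepsilon)^h$, because $|a_{t'}|+|b_{t'}|$ and $|\psi_{t'}|+|b_{t'}|$ are at most $1+\varepsilon$ for every $t'$. By Lemma 7, the $h$ steps together change $\sum_xg'\theta\Phi$ by at most
$$h(1+\varepsilon)^h(12/\beta)2^{-3M}.$$
After the last step, we have the pointwise bound
$$|\Phi(\psi)|\le\rho^{M^2}\prod_{t\in I}\big(|\psi_t|/\rho+|b_t|\big)\le\rho^{M^2}(1+2\varepsilon)^h.$$
Here $h\varepsilon=O(1/M)$, both $h$ and $1/\beta$ are polynomial in $M$, and $g'$ has mass at most 1. The two bounds thus sum to at most $2^{-2M}$. □

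We can now prove the gap theorem.

**Theorem 9.** *There are a constant $\delta>0$ and a polynomial-time algorithm that maps a CNF formula $\varphi$ to a normalized structured circuit $f_\varphi$, with rational weights and $n\ge|\varphi|$ variables, such that:*

*(a) If $\varphi$ is unsatisfiable, then $f_\varphi$ is feasible.*

*(b) If $\varphi$ is satisfiable, then $f_\varphi$ is within distance $2^{-n^\delta}$ of a distribution, but $d(f_\varphi,g)\ge1-2^{-n^\delta}$ for every normalized treewise feasible circuit $g$ with at most $2^{n^\delta}$ nodes.*

*Proof.* Let $f_\varphi:=f^{\otimes L}$ be the product of $L:=M^8$ copies of $f$ on disjoint variables. Lemma 3 gives the algorithm, and Eq. (1) gives part (a).

For part (b), take $y$ from Eq. (1). We first consider one copy. Let $g$ be a normalized treewise feasible circuit with at most $2^M$ nodes, and put $\Delta:=d(g,P)$. We use the test function
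$$\tau:=\sum_{|S|\le3}y^S\xi^S,\qquad|\tau|\le M^3.$$
It is the low-degree part of the nonnegative Riesz product $\prod_i(1+y_i\xi_i)$. Lemma 8 applies to each of the other terms, of which there are at most $2^M$. Since $g'\ge0$,
$$\sum_{x\in\Gamma}g'(x)\tau(x)\ge-2^{-M}.$$
The function $g'1_\Gamma$ lies between $0$ and $g$, and it differs from $g$ only on $E\cup\Gamma^c$. As $P\le18p$, this set has $g$-probability at most $\Delta+O(2^{-M})$. Therefore
$$\mathbb E_g\tau\ge-M^3\Delta-o(1).\tag3$$

On the other hand, Lemma 2 gives $\mathbb E_p[F(\xi)\tau]=F(y/2)+o(1)$. By Lemma 3 and Eq. (1), it follows that $\mathbb E_P\tau\le-\frac12+o(1)$. Hence
$$\mathbb E_g\tau\le-\tfrac12+2M^3\Delta+o(1).\tag4$$
Equations (3) and (4) imply $\Delta\ge1/(7M^3)$. The standard relation between distance and Hellinger affinity then yields
$$\sum_x\sqrt{g(x)P(x)}\le\sqrt{1-\Delta^2}\le e^{-1/(98M^6)}.\tag5$$

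Now let $g$ be such a circuit on all $L$ copies. Consider the conditional distribution of one copy, given any values of the preceding copies that have positive probability. By Lemma 1, it has a treewise feasible circuit with at most $2^M$ nodes, so it satisfies Eq. (5). Factor $g$ by the chain rule and sum over the copies from last to first. This gives
$$\sum_x\min\{g(x),P^{\otimes L}(x)\}\le\sum_x\sqrt{g(x)P^{\otimes L}(x)}\le e^{-M^2/98}.\tag6$$

Finally, Lemma 3 gives
$$\|f_\varphi-P^{\otimes L}\|_1\le(1+\|f-P\|_1)^L-1\le e^{-\Omega(r)}.$$
Since $n=LBN$ is polynomial in $r$, part (b) holds for a sufficiently small $\delta$. □

## 4 LEARNING

We now return to the choice of a model class. In this section, circuits have rational weights, and the *length* of a circuit is the number of bits in its description.

### 4.1 NO CERTIFIED CLASS IS UNIVERSAL

We place no restriction on the guarantee of feasibility, except that it can be checked efficiently.

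**Definition 2.** A *certified class* is a set of normalized treewise feasible circuits whose membership problem is in NP. It is *$Q$-universal* if, for every normalized feasible structured circuit $f$ of length $k$, it contains a circuit $g$ of length at most $Q(k)$ with $d(f,g)\le1-1/Q(k)$.

The approximator need not use the vtree of the target, and it need not be efficiently computable from the target. For a class that is valid by construction, the certificate is the parameter vector from which the circuit is built. Another example is the class of all normalized structured circuits whose feasibility has a polynomial-length proof in a fixed sound proof system.

**Theorem 10.** *If some certified class is $Q$-universal for a polynomial $Q$, then $\mathrm{coNP}\subseteq\mathrm{MA}$, and the polynomial hierarchy collapses to its second level.*

*If some certified class is $O(2^{k^\epsilon})$-universal for every $\epsilon>0$, then unsatisfiability has Merlin–Arthur proofs verifiable in time $O(2^{|\varphi|^\epsilon})$ for every $\epsilon>0$.*

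*Proof.* We give a protocol for unsatisfiability. Let $k$ be the length of $f_\varphi$, and write $Q:=Q(k)$. Since $k$ is polynomial in $r$, either hypothesis lets us assume that $Q\le2^M$ for all sufficiently long formulas. Merlin sends a circuit $g$ of length at most $Q$ and a certificate of its membership in the class. Arthur checks the certificate.

Arthur can sample from $P^{\otimes L}$ by rejection. To draw a block from $p$, he accepts a uniform value with probability $(1+j^2)^3/m^6$. To draw a copy from $P$, he accepts a sample from $p$ with probability $F_+(\xi)/17$. Polynomially many fair coins suffice for an exponentially small sampling error.

From $O(Q^2)$ samples, he estimates
$$\gamma:=\mathbb E_{x\sim P^{\otimes L}}\min\{1,\ g(x)/f_\varphi(x)\}$$
to within $1/(4Q)$, with probability at least $2/3$. The denominator is positive on the support of $P^{\otimes L}$. Both coefficients are computed by a bottom-up pass, and decomposability keeps the bit lengths polynomial. Arthur accepts if his estimate exceeds $1/(2Q)$.

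If $\varphi$ is unsatisfiable, then $f_\varphi=P^{\otimes L}$ is feasible, and $\gamma$ is its overlap with $g$. By universality, Merlin can achieve $\gamma\ge1/Q$.

If $\varphi$ is satisfiable, recall that $f_\varphi\ge P^{\otimes L}$ on the support of the latter. Thus $\gamma$ is at most the overlap of $g$ with $P^{\otimes L}$. By Eq. (6), every message with a valid certificate has $\gamma\le e^{-M^2/98}<1/(4Q)$.

The protocol runs in time polynomial in $Q$ and $|\varphi|$, which proves both bounds on unsatisfiability. The collapse follows from $\mathrm{coNP}\subseteq\mathrm{MA}\subseteq\mathrm{AM}$ by Boppana et al. [1987]. □

**Remark 1.** *The same conclusions hold for any class of matrix product density operators with membership in NP that approximates all such operators in trace distance. Indeed, $f_\varphi$ is the diagonal of a diagonal matrix product operator of polynomial bond dimension, as the bond only stores the current vector $s$ and the current parity from Lemma 3. The diagonal of any approximating density operator is a feasible structured circuit, and taking diagonals does not increase the trace distance.*

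### 4.2 SAFE LEARNERS

Call a learning algorithm *safe* if it outputs a normalized treewise feasible circuit whatever data it receives. The accept–reject scheme of Harviainen et al. [2023], applied to compositions of small subcircuits, is safe in this sense. So is gradient descent in any of the classes listed in Section 2.2.

**Corollary 11.** *Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no safe algorithm running in time polynomial in $k$ learns every normalized feasible structured circuit of length $k$ to distance $0.99$ with probability $2/3$. This holds even if it may ask exact marginal probability queries in addition to drawing samples.*

*Proof.* Run the algorithm on samples from $P^{\otimes L}$, answering its queries by inference in $f_\varphi$. Then estimate $\gamma$ for its output, as in Theorem 10. If $\varphi$ is unsatisfiable, the algorithm sees a legitimate target, and $\gamma\ge0.01$ with probability at least $2/3$, up to the negligible sampling error. If $\varphi$ is satisfiable, safety and Eq. (6) give $\gamma=o(1)$. Repetition distinguishes the two cases. □

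## 5 CONCLUDING REMARKS

We showed that the hardness of recognizing feasible PGCs cannot be avoided by a better parameterization of structured circuits, even when a very large approximation error is tolerated. Unless the polynomial hierarchy collapses, every checkable guarantee of nonnegativity excludes some distributions that have small circuits and exact marginals.

The obstacle disappears if approximate inference is acceptable. Any nonzero structured circuit $f$ defines the distribution $|f|/\|f\|_1$, which equals $f$ when $f$ is normalized and feasible. Write $f=f_1-f_2$ with monotone circuits on the same vtree. With one extra bit, form the distributions proportional to $(f_1,f_2)$ and $(f_2,f_1)$. Their distance is a known multiple of $\|f\|_1$. The algorithm of Bhattacharyya et al. [2026] therefore approximates this norm, and likewise each marginal of $|f|$, to any relative error. For structured circuits, one can thus have any two of guaranteed validity, full expressiveness, and exact inference by a structured circuit, but not all three.

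It remains open whether Theorem 10 holds for arbitrary PGCs as approximators. Apart from closure under conditioning and marginalization, our proof uses treewise feasibility only to establish Lemma 7. Superpolynomial lower bounds for general arithmetic circuits have recently appeared (see Raz [2026]), but they concern exact computation. A correlation bound in the form of Lemma 7 would extend our result to determinants and to all other PGCs.
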